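# Approximate Filtering without Stability: A Sharp Threshold for the Laplace-Gaussian Filter, and Near-Optimal Filters beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Gaussian approximations are a standard fast alternative to particle filtering. Proofs that their errors do not accumulate usually rely on the filter forgetting its past, and their constants depend on the dynamics and the dimension. We remove this requirement for linear Gaussian states with non-Gaussian observations. For the Laplace-Gaussian filter we find a sharp threshold. If the curvature of each log-likelihood varies by a factor $\kappa<2$, the filter's squared numerical error is $O(1/\gamma)$ times the squared statistical error, where $\gamma$ measures posterior concentration. This holds uniformly over all dynamics, dimensions and horizons. For every $\kappa>2$ there is a stable, strongly log-concave model in which the filter diverges almost surely, however large $\gamma$ is. A pilot filter, of no greater order of cost, restores accuracy for generalized linear observations, including the Poisson model of neural decoding. Finally, at any fixed noise level and for any dynamics in dimension $d$, a filter storing $\mathrm{poly}(d,\kappa,1/\epsilon)$ observations comes within a factor $1+\epsilon$ of the exact filter in excess logarithmic loss.

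**Keywords:** Laplace's method, recursive Bayesian estimation, filter divergence, neural decoding

## 1. Introduction

A filter estimates the hidden state of a time series from the observations made so far. The exact posterior can seldom be stored, so a real-time filter replaces it at every step by something simpler, and each replacement passes its error on to the next. In this article we study when these errors stay small, for the class of models used in neural decoding (Brown et al. 1998; Eden et al. 2004).

Suppose that the state $x_t\in\mathbb R^d$ and the linear predictors $z_t\in\mathbb R^N$ obey
$$x_t=F_tx_{t-1}+G_t\xi_t,\qquad z_t=B_tx_t,\qquad x_0=0, \tag{1}$$
where the $\xi_t$ are independent standard Gaussian vectors. The matrices are arbitrary. In particular $F_t$ may be unstable, and $W_t=G_tG_t^T$ may be singular or zero. Given the states, the observations $y_{t,i}$ are independent with densities $\exp\{-\phi_{t,i}(z_{t,i})\}$. We suppress the dependence of $\phi_{t,i}$ on $y_{t,i}$, and absorb any prior mean into it. The optimal estimate is $m_t=E[x_t\mid y_{1:t}]$.

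Koyama, Castellanos Pérez-Bolde, Shalizi and Kass (2010) studied the *Laplace-Gaussian filter* (LGF), which applies Laplace's method at each step. They derived time-uniform error estimates from expansions in which the transition density stays fixed as the posterior concentrates, so that each observation nearly erases the past. In their simulations the numerical error of the first-order LGF was far below the statistical error of $m_t$ itself, and they suggested that this should be true in great generality.

The usual route to such a result is filter stability. Local errors are summed against a rate of forgetting (Del Moral and Guionnet 2001; Le Gland and Oudjane 2004). Whiteley (2021) obtained dimension-free forgetting for log-concave likelihoods under contractive dynamics. Picard (1991) proved efficiency of extended Kalman filters in small noise under detectability conditions. Del Moral and Gerber (2026) give time-uniform bounds for linearized filters, with constants depending on the model and its dimension. For a single Laplace integral, Katsevich and Katsevich (2026) allow the dimension to approach the concentration threshold. To our knowledge, no earlier result shows a Gaussian filter to be asymptotically optimal uniformly over the dynamics and the dimension.

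We prove that the suggestion of Koyama et al. holds in this uniform sense when the curvature of the log-likelihood varies by a factor less than two. For every larger factor it fails, even in stable time-invariant models. We then construct two filters that work beyond the threshold. One is Gaussian and is accurate when the posterior is concentrated. The other needs no concentration at all.

In place of forgetting, we combine integration by parts in the posterior with an energy identity. Several of the ingredients have precedents:

- Integration by parts on path space was used by Picard (1991).
- The linear energy bound is that of Hassibi and Kailath (2001), and the number two is the classical gain margin of the Kalman filter (Safonov and Athans 1978).
- Linearizing about an auxiliary observer is the idea of the exogenous Kalman filter (Johansen and Fossen 2017).
- Our relative entropy accounting follows Boyen and Koller (1998).

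Other failure mechanisms are known for ensemble filters (Kelly, Majda and Tong 2015) and for explicit point-process updates (Qin and Wang 2026).

Section 2 defines the filters and Section 3 states the results. Section 4 treats neural decoding, and Section 5 discusses the limits of the theory. The proofs are in the appendix.

## 2. The filters

We write $|u|_A^2=u^TAu$ and let $b_{t,i}^T$ be the rows of $B_t$. Subscripts are dropped where they are clear, and $\phi_t'$ acts coordinatewise. All state covariance matrices at time $t$ have the same range, the support of $x_t$, and inverses are taken on that subspace. The letter $C$ denotes absolute constants.

### 2.1 Algorithm

A *Gaussian filter* is any procedure of the following form.

1. Set $\hat x_0=0$ and $V_0=0$.
2. (Prediction) Set $V_t^-=F_tV_{t-1}F_t^T+W_t$.
3. (Filtering) Using $y_{1:t}$, choose an affine substitute $g_t$ for $\phi_t'$ with positive diagonal slope $J_t$. Solve
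$$\hat x_t=F_t\hat x_{t-1}-V_t^-B_t^Tg_t(B_t\hat x_t),\qquad V_t^{-1}=(V_t^-)^{-1}+B_t^TJ_tB_t. \tag{2}$$
4. Repeat steps 2 and 3 for the next $t$.

In the first-order LGF, $\hat x_t$ is the mode of the likelihood times the Gaussian prediction, and $g_t$ is the tangent to $\phi_t'$ at $\hat z_t=B_t\hat x_t$.

Given nonrandom weights $w_{t,i}>0$, the *reference covariances* $P_t^-$ and $P_t$ are the matrices $V_t^-$ and $V_t$ obtained with $J_t=w_t:=\operatorname{diag}(w_{t,i})$.

### 2.2 The piloted filter

Suppose $\phi_{t,i}(z)=A_{t,i}(z)-y_{t,i}z$, up to a term free of $z$. Let $\mu_{t,i}$ be a working version of the mean function $A_{t,i}'$, with $w\le\mu'\le\kappa w$.

The pilot reads the observations one at a time. That is, each time step is split into $N$ steps, with $F=I$ and $G=0$ in all but the first. At each of them the pilot solves the scalar monotone equation
$$\check x=\check x^-+P^-b\,c\,\{y-\mu(\check z)\},\qquad c=\frac{\kappa w}{\mu'(\check z^-)}. \tag{3}$$
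Here $\check x^-$ is $F$ times the previous estimate, $\check z=b\cdot\check x$, and $\check z^-=b\cdot\check x^-$.

The *piloted filter* is the Gaussian filter with
$$g_{t,i}(z)=\mu(\check z_{t,i})-y_{t,i}+\mu'(\check z_{t,i})(z-\check z_{t,i}).$$

### 2.3 The delayed filter

When the posterior is not concentrated, we postpone the Gaussian approximation of informative observations. Present the observations one at a time, and scale $z_t$ so that $w_t=1$. The pilot now uses slightly inflated covariances, starting from $Q_0=0$:
$$Q_t^-=(1+\theta_{t-1})FQ_{t-1}F^T+W,\qquad Q_t^{-1}=(Q_t^-)^{-1}+bb^T,$$
$$\tau_t=b^TQ_t^-b,\qquad \theta_t=\frac{\tau_t}{2d(1+\tau_t)},\qquad \check x_t=F\check x_{t-1}-Q_t^-b\,\phi_t'(\check z_t). \tag{4}$$

The *delayed filter* has parameters $\rho\in(0,1/2]$ and $M\in\mathbb N$. It keeps a list $L$ of at most $M$ past times and a distribution $q$ for $(x_t,(z_j)_{j\in L})$. This distribution is a Gaussian multiplied by $\prod_{j\in L}e^{-\phi_j(z_j)}$.

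1. (Prediction) Propagate $q$ by (1). Report $q(y_t\mid y_{1:t-1})=E_qe^{-\phi_t(z_t)}$.
2. (Filtering) Let $\tilde q$ be the exact Bayes update of $q$. If $\tau_t>\rho^3$, add $t$ to $L$ and keep $\tilde q$.
3. Otherwise let $\bar z_t$ be the mode of the $z_t$-marginal of $\tilde q$. Replace $\phi_t$ by a quadratic with the same value and slope at $\bar z_t$. Give it curvature $\phi_t''(\bar z_t)$ if $|\bar z_t-\check z_t|\le\rho$, and curvature $1$ if not.
4. (Reset) If $|L|=M$, empty $L$. Replace $q$ by the Gaussian with covariance $P_t$ centered at the mode of its $x_t$-marginal.

## 3. Theoretical Results

The statistical error, and the numerical error of a filter $\hat x$, are
$$\mathcal S_T=\sum_{t\le T}E|B_t(x_t-m_t)|_{w_t}^2,\qquad \mathcal N_T=\sum_{t\le T}E|B_t(\hat x_t-m_t)|_{w_t}^2 .$$
The risk of $\hat x$ in this norm is $\mathcal S_T+\mathcal N_T$. Unlabeled sums run over $t\le T$ and $i\le N$.

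### 3.1 Regularity conditions

Each result uses one of the following conditions. None restricts $F_t$, $G_t$ or $B_t$ through stability, mixing or dimension. Throughout, $\kappa\ge1$.

**(C.1)** Each $\phi_{t,i}$ is continuously differentiable, and $E|\phi_{t,i}'(z_{t,i})|<\infty$.

**(C.2)** For all $y$ and $z$, $\;w_{t,i}\le\phi_{t,i}''\le\kappa w_{t,i}$ and $|\phi_{t,i}'''|\le w_{t,i}$.

**(C.3)** The observations belong to natural exponential families as in Section 2.2. The derivative $\mu'$ lies in $[w,\kappa w]$ and is $\kappa w$-Lipschitz. Moreover $EA''(z_{t,i})^2\le\kappa^2w^2$ and $E|A''''(z_{t,i})|\le\kappa w$.

Each of (C.2) and (C.3) implies (C.1). The constant in the third-derivative bound only fixes the unit of $z$. Under (C.3) we measure the misfit of $\mu$ by
$$\mathcal M_T=\sum E\{A'(z_{t,i})-\mu(z_{t,i})\}^2/w_{t,i}.$$

**Meaning of $\gamma$.** Let $\sigma_{t,i}^2=b^TP_tb$ and $s_{t,i}=b^TP_t^-b$ be the reference variances of $z_{t,i}$ after and before the update. We take $\gamma$ to be any number such that $s_{t,i}\le1/\gamma$ for all $t$ and $i$. Thus $\gamma$ is the precision with which each single linear predictor can be forecast. It is computed from a Riccati recursion, without data.

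The reference information is
$$\mathcal I_T=\tfrac12\sum_{t\le T}\log\det(I+P_t^-B_t^Tw_tB_t).$$
Let $\chi$ bound the eigenvalues of $P_t^-B_t^Tw_tB_t$, the signal-to-noise ratio of one step. Then, under (C.2) or (C.3),
$$\sum w\sigma^2\le\kappa\,\mathcal S_T,\qquad 2\mathcal I_T\le\{1+\log(1+\chi)\}\sum w\sigma^2. \tag{5}$$
The first inequality is that of Van Trees (1968), and needs only $E\phi''\le\kappa w$. For the second, apply $\log(1+a)\le\{1+\log(1+a)\}\,a/(1+a)$ to each eigenvalue $a$.

### 3.2 Main theoretical results

The first theorem bounds the distance to the exact filter by the sum of the local approximation errors.

**Theorem 1 (errors do not accumulate).** *Under (C.1), let $r_t=\phi_t'(z_t)-g_t(z_t)$. Every Gaussian filter satisfies, for every $T$,*
$$\sum_{t\le T}E|B_t(\hat x_t-m_t)|^2_{J_t}\le4\sum_{t\le T}E|r_t|^2_{J_t^{-1}} .$$

For the LGF the residual $r_t$ depends on the filter's own error. The next two theorems determine when this feedback is harmless.

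**Theorem 2 (accuracy of the LGF below the threshold).** *Under (C.2) with $\kappa<2$, the LGF satisfies, for every $T$,*
$$\mathcal N_T\le\frac{C}{(2-\kappa)^4}\sum w\sigma^2\min(1,\sigma^2)\le\frac{2C}{(2-\kappa)^4\,\gamma}\,\mathcal S_T .$$

**Theorem 3 (divergence above the threshold).** *For every $\kappa>2$ there are a matrix $F$ of spectral radius less than one, a matrix $W\succ0$, a matrix $B$ with two rows, and a smooth even function $\psi$ with $1\le\psi''\le\kappa$ and $|\psi'''|\le1$, with the following property. For any $w>0$, let*
$$x_t=Fx_{t-1}+\epsilon_t,\qquad \epsilon_t\sim N(0,W/w),\qquad y_t=Bx_t+\eta_t,$$
*where the coordinates of the $\eta_t$ are independent with density proportional to $e^{-w\psi}$. Then the LGF has $|\hat x_t-x_t|\to\infty$ almost surely, and $\mathcal N_T/\mathcal S_T$ grows exponentially in $T$.*

These models satisfy (C.2), with $\gamma$ proportional to $w$. They do not contradict the expansions of Koyama et al., which keep the transition density fixed. Here the state noise shrinks as $\gamma$ grows. That is the regime of their decoding application, where the expansion parameter includes $\|W^{-1}\|$.

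For additive noise $y=z+\eta$, Theorem 1 gives an immediate remedy. Take $g_t$ to be the tangent at the output of the linear Kalman filter with weights $w$, run after centering the noise. Under (C.2) the noise is strongly log-concave, so the error of that filter is sub-Gaussian with variance parameter $\sigma^2$. Hence $\mathcal N_T\le16\sum w\sigma^4$ for every $\kappa$. For nonlinear mean functions the pilot (3) plays the same role.

**Theorem 4 (accuracy of the piloted filter).** *Under (C.3), for any $\kappa$ and any $\gamma\ge1$, the piloted filter satisfies, for every $T$,*
$$\mathcal N_T\le C\kappa^{16}\left(\mathcal I_T/\gamma+\mathcal M_T\right).$$

By (5), the first term is again $O(1/\gamma)$ times $\mathcal S_T$, up to the factor $1+\log(1+\chi)$.

The last theorem does not need $\gamma$ to be large. Under logarithmic loss, the exact filter's expected excess loss over an observer who knows the states is the mutual information $I(x_{1:T};y_{1:T})$. This quantity now serves as the statistical error.

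**Theorem 5 (any accuracy at any noise level).** *Assume (C.2) with all $w_{t,i}\ge\kappa^{-2}$, and let $0<\epsilon<1$. There are $\rho$ and $M\le(2\kappa d/\epsilon)^C$, depending only on $\kappa$, $d$ and $\epsilon$, for which the delayed filter satisfies, for every $T$,*
$$\sum_{t\le T}E\,\mathrm{KL}\big(p(y_t\mid y_{1:t-1})\,\big\|\,q(y_t\mid y_{1:t-1})\big)\le\epsilon\,I(x_{1:T};y_{1:T}).$$

### 3.3 Computational cost

One step of the piloted filter takes $O(Nd^2+d^3)$ operations and $N$ scalar root-findings. It needs no $d$-dimensional optimization.

The delayed filter stores $O((d+M)^2)$ numbers, whatever the horizon or the memory of the state process. Its updates involve integrals of log-concave densities in dimension at most $d+M$, which we treat as exact. Theorem 5 is therefore a statement about memory.

## 4. Application to neural decoding

### 4.1 Model setup

In the decoding model of Koyama et al., the spike count $y_{t,i}$ is Poisson with mean $\nu_i\exp(\beta_i\cdot x_t)$. Here $\nu_i$ is the baseline count of neuron $i$ in one bin, and $b_{t,i}=\beta_i$. The curvature $\nu_ie^z$ varies without bound, so Theorem 2 does not apply.

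We assume only that the log rates have bounded prior variance, $\operatorname{Var}(\beta_i\cdot x_t)\le v$. In this section $\gamma$, $\sigma$, $\mathcal I_T$, $\mathcal N_T$ and $\mathcal S_T$ are computed with the weights $\nu_i$.

### 4.2 Accuracy of decoding

**Corollary 6.** *Fix $p\ge2$, suppose $\gamma\ge e^{2pv}$, and put $R=\sqrt{2pv\log\gamma}$. Run the piloted filter with weights $\nu_ie^{-R}$ and $\kappa=e^{2R}$. Let $\mu(z)=\nu_ie^z$ on $[-R,R]$, continued along its tangents outside. Then, for all dynamics and all $d$, $N$ and $T$,*
$$\mathcal N_T\le Ce^{36R}\Big(\mathcal I_T/\gamma+\gamma^{-p}\,T\sum_i\nu_i\Big),\qquad \mathcal S_T\ge e^{-v/2}\sum\nu_i\sigma_{t,i}^2 .$$

We have $e^{36R}=\gamma^{o(1)}$ and $2\mathcal I_T\le\gamma^{-1}T\sum_i\nu_i$. The root mean square numerical error in the log rates, averaged over time and neurons, is therefore at most $\gamma^{-1+o(1)}$. Up to the $o(1)$, this is the order proposed for the first-order LGF. When the $\sigma_{t,i}^2$ are of order $1/\gamma$, the statistical error is at least of order $\gamma^{-1/2}$.

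For example, take constant $F$ and $W$, and unit tuning vectors with $\sum_i\nu_i\beta_i\beta_i^T\succeq c(N/d)I$. Then we may take
$$\gamma^{-1}=\|F\|^2d/(cN)+\|W\|.$$
So small state noise and $d=o(N)$ suffice, however close the eigenvalues of $F$ are to the unit circle.

## 5. Discussion

With linear dynamics, local errors are never amplified in total by more than a universal factor. The danger lies in letting a filter choose its curvature at its own estimate. If the curvature there exceeds twice the average curvature between the estimate and the truth, the filter can gain confidence faster than it gains accuracy. Theorem 3 shows that this can continue forever. A pilot breaks the loop.

The results have several limits.

- The errors are summed over time and measured in the observed directions. We do not bound the error in every direction at every instant.
- The boundary case $\kappa=2$ is open.
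- The divergent models use additive noise. We have not decided whether the unmodified LGF obeys a bound like that of Corollary 6 for Poisson counts.
- We have not optimized the constants or tested the new filters numerically.

## Appendix A. Proofs of theorems

We use four standard facts.

**(F.1)** If $Ee^{aX}\le e^{a^2v/2}$ for all real $a$, then $EX^2\le v$ and $EX^4\le16v^2$.

**(F.2)** For martingale differences $X_j$,
$$E\Big(\sum X_j\Big)^4\le C\Big\{E\Big(\sum E[X_j^2\mid\mathcal F_{j-1}]\Big)^2+\sum EX_j^4\Big\}.$$
This is Rosenthal's inequality (Hall and Heyde 1980).

**(F.3)** Suppose $\xi$ has density proportional to $e^{-U}$ with $H\preceq\nabla^2U\preceq\kappa H$, and let $\Lambda$ be a surjective linear map. Put $\Sigma=\Lambda H^{-1}\Lambda^T$. Then $\operatorname{Cov}(\Lambda\xi)\preceq\Sigma$, and the negative log-density of $\Lambda\xi$ has Hessian between $\Sigma^{-1}$ and $\kappa\Sigma^{-1}$. The upper Hessian bound follows from Hölder's inequality, and the rest is due to Brascamp and Lieb (1976).

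**(F.4)** Consider a stable time-invariant model with constant weight $\kappa$. The predictive covariance converges, uniformly over bounded initial values, to a limit $\Pi$ that is continuous in $W$. The matrix $M_\kappa=(I+\kappa\Pi B^TB)^{-1}F$ is stable. If $N=1$ and the stationary process $b\cdot x_t$ has spectrum $\Phi$, then
$$1+\kappa\Phi(\zeta)=(1+\kappa b^T\Pi b)\left|\frac{\det(\zeta I-M_\kappa)}{\det(\zeta I-F)}\right|^2\quad\text{for }|\zeta|=1 .$$
See Anderson and Moore (1979).

In the next two lemmas, $V_t^-$ and $V_t$ are any matrices with $V_0=0$ and
$$V_t^-\succeq FV_{t-1}F^T+GG^T,\qquad V_t^{-1}=(V_t^-)^{-1}+B^TJ_tB. \tag{6}$$

**Lemma 7 (linear response).** *Let $D_t\succeq J_t$, $\lambda_0=0$, and*
$$\lambda_t=F\lambda_{t-1}+G\xi_t+V_t^-B^T(n_t-D_tB\lambda_t).$$
*For every $t$ and every vector $a$ there are vectors $h_j$ and $\alpha_j$, depending only on $a$ and the matrices, such that*
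$$a\cdot\lambda_t=\sum_{j\le t}(h_j\cdot\xi_j+B_j\alpha_j\cdot n_j),\qquad \sum_{j\le t}\big(|h_j|^2+|B_j\alpha_j|^2_{D_j}\big)\le|a|^2_{V_t},$$
*and $(b\cdot\alpha_j)^2\le|b|^2_{V_j}|a|^2_{V_t}$ for all $b$. If $D=J$ and equality holds in (6), then $\alpha_j=F\alpha_{j-1}+Gh_j$, with $\alpha_0=0$.*

*Proof (Lemma 7).* Put $\tilde V_j=\{(V_j^-)^{-1}+B^TD_jB\}^{-1}\preceq V_j$. Then
$$\lambda_j=\tilde V_j\{(V_j^-)^{-1}(F\lambda_{j-1}+G\xi_j)+B^Tn_j\}.$$
Starting from $p_t=a$, define backwards
$$\alpha_j=\tilde V_jp_j,\qquad \bar p_j=(V_j^-)^{-1}\alpha_j,\qquad h_j=G^T\bar p_j,\qquad p_{j-1}=F^T\bar p_j.$$
Then $p_j\cdot\lambda_j=p_{j-1}\cdot\lambda_{j-1}+h_j\cdot\xi_j+B\alpha_j\cdot n_j$, and
$$|p_j|^2_{V_j}\ge|p_j|^2_{\tilde V_j}=|\bar p_j|^2_{V_j^-}+|B\alpha_j|^2_{D_j}\ge|p_{j-1}|^2_{V_{j-1}}+|h_j|^2+|B\alpha_j|^2_{D_j}.$$
Summing over $j$ gives the first two claims, and the Cauchy–Schwarz inequality gives the third. In the case of equality, $\alpha_j=V_j^-\bar p_j=FV_{j-1}p_{j-1}+Gh_j$, and $V_{j-1}p_{j-1}=\alpha_{j-1}$. ∎

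**Lemma 8 (energy).** *Let $S_t$ be diagonal, $\delta_0=0$, and*
$$\delta_t=F\delta_{t-1}+V_t^-B^T(f_t-S_tB\delta_t).$$
*Put $u_t=B\delta_t$ and $\Delta_t=\delta_t-F\delta_{t-1}$, and let $|\cdot|_-$ be the norm given by $(V_t^-)^{-1}$. Then*
$$|\delta_t|^2_{V_t^{-1}}+|\Delta_t|_-^2+u_t^T(2S_t-J_t)u_t=|F\delta_{t-1}|_-^2+2u_t\cdot f_t, \tag{7}$$
*and consequently*
$$\sum_{t\le T}\big\{|\Delta_t|_-^2+u_t^T(2S_t-J_t)u_t\big\}\le2\sum_{t\le T}u_t\cdot f_t. \tag{8}$$

*Proof (Lemma 8).* We have $|\delta_t|_-^2+|\Delta_t|_-^2-|F\delta_{t-1}|_-^2=2\langle\delta_t,\Delta_t\rangle_-=2u_t\cdot(f_t-S_tu_t)$. Also $|\delta_t|^2_{V_t^{-1}}=|\delta_t|_-^2+u_t^TJ_tu_t$. This gives (7). By (6), $|F\delta_{t-1}|_-^2\le|\delta_{t-1}|^2_{V_{t-1}^{-1}}$, so the sum telescopes. ∎

Now consider a Gaussian filter. By (2), its error $e_t=x_t-\hat x_t$ satisfies
$$e_t=Fe_{t-1}+G\xi_t+V_t^-B^T\{\phi_t'(z_t)-r_t-J_tBe_t\}.$$
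Write $e_t=\lambda_t+\delta_t$. Here $\lambda$ is as in Lemma 7 with $D=J$ and $n_t=\phi_t'(z_t)$, and $\delta$ is as in Lemma 8 with $S=J$ and $f=-r$.

**Proposition 9.** *Under (C.1), $m_t-\hat x_t=E[\delta_t\mid y_{1:t}]$. If in addition $\phi_j''\le\kappa J_j$ everywhere, then for every $a$,*
$$E[e^{a\cdot\lambda_t}\mid y_{1:t}]\le\exp(\kappa|a|^2_{V_t}/2).$$

*Proof (Proposition 9).* Given $y_{1:t}$, all the matrices are fixed. The vector $\xi=\xi_{1:t}$ has conditional density proportional to $e^{-U}$, where
$$U(\xi)=\tfrac12|\xi|^2+\sum_{j\le t}\sum_i\phi_{j,i}(z_{j,i}).$$
By the last claim of Lemma 7, moving $\xi$ in the direction $h$ moves $x_j$ in the direction $\alpha_j$. Hence $a\cdot\lambda_t$ equals the directional derivative $\partial_hU$. Its conditional mean vanishes because $\int\partial_he^{-U}=0$. This proves the first claim.

For the second, Lemma 7 gives $\partial_h^2U\le\kappa|a|^2_{V_t}$. Therefore $\partial_hU(\xi)-U(\xi)\le-U(\xi-h)+\kappa|a|_{V_t}^2/2$. Exponentiate and integrate. ∎

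*Proof (Theorem 1).* Inequality (8) and the Cauchy–Schwarz inequality give $\sum|B\delta_t|^2_{J_t}\le4\sum|r_t|^2_{J_t^{-1}}$ on every sample path. Since $J_t$ is a function of $y_{1:t}$, Proposition 9 and Jensen's inequality complete the proof. ∎

*Proof (Theorem 2).* Put $l=B\lambda$, $u=B\delta$ and $c=2-\kappa$, so that $z-\hat z=l+u$. Let $S$ be the secant slope of $\phi'$ between $\hat z$ and $z$. Coordinatewise,
$$r=(S-J)(l+u),\qquad |S-J|\le w\min(1,|l+u|/2),\qquad 2S-J\ge cw.$$
The first identity shows that $\delta$ also satisfies the recursion of Lemma 8 with this $S$ and with $f=(J-S)l$. Treating the cases $|l|\le c/2$ and $|l|>c/2$ separately, we find
$$|f|/w\le\frac c4|u|+\frac2c\min(l^2,|l|).$$

Write $\|u\|^2=\sum wu^2$ on a fixed sample path. By (8), $\|u\|\le(2/c)\|f/w\|$. Substituting the last display and absorbing the term in $u$,
$$\|u\|\le8c^{-2}\,\|\min(l^2,|l|)\|.$$

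Since $J\succeq w$, we have $V_t\preceq P_t$ and $\phi''\le\kappa J$. Proposition 9 and (F.1) then give $E\min(l^4,l^2)\le64\sigma^2\min(1,\sigma^2)$. Proposition 9 also gives $\mathcal N_T\le E\|u\|^2$. This proves the first bound, and (5) gives the second. ∎

*Proof (Theorem 3).* We construct a stable system whose Kalman filter becomes unstable when the slope of its correction is cut by a factor greater than two. We then choose $\psi$ so that the LGF has exactly this reduced slope along an escaping orbit. Fix $S\in(1,\kappa/2)$ and put $M_S=(I+S\Pi B^TB)^{-1}F$.

(i) *An unstable $M_S$.* For $0<\varepsilon<1/2$ let
$$k(\zeta)=\frac{\zeta-1+2\varepsilon}{\zeta-1+\varepsilon}.$$
On the unit circle $|k|\ge(2-2\varepsilon)/(2-\varepsilon)>1/(1+\varepsilon)$. So for $n\in\mathbb N$, the function $\Phi=\{|(1+\varepsilon)k|^{2n}-1\}/\kappa$ is a positive rational spectrum. It is therefore the spectrum of $b\cdot x_t$ in some stable model $(F,W,b)$.

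The factorization in (F.4) has its zeros and poles inside the unit circle, so it is unique. It follows that
$$1+\kappa b^T\Pi b=(1+\varepsilon)^{2n},\qquad \det(\zeta I-M_\kappa)=k(\zeta)^n\det(\zeta I-F).$$
The determinant of $\zeta(I+S\Pi bb^T)-F$ is affine in $S$, and we know it at $S=0$ and $S=\kappa$. Hence every solution of
$$\{(1+\varepsilon)^2k(\zeta)\}^n=-(\kappa/S-1)$$
is an eigenvalue of $M_S$. With $\vartheta=(\kappa/S-1)^{1/n}e^{i\pi/n}$, one solution is
$$\zeta_*=1+\varepsilon\left\{\frac1{(1+\varepsilon)^{-2}\vartheta-1}-1\right\}.$$

Let $a=\log(\kappa/S-1)$, which is positive because $\kappa>2S$. As $n\to\infty$,
$$\operatorname{Re}\frac1{\vartheta-1}\sim\frac{na}{a^2+\pi^2}.$$
Choose $n$ so that this real part exceeds $1$, and then $\varepsilon$ so small that $\operatorname{Re}\zeta_*>1$. Adding a small multiple of $I$ to $W$ makes $W\succ0$. By continuity $M_S$ keeps an eigenvalue, again called $\zeta_*$, of modulus $q>1$.

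(ii) *A real eigenvalue.* Regard two independent copies of this model as the real and imaginary parts of a complex state, and multiply $F$ by $q/\zeta_*$. This gives a stable real model with $N=2$. The rotation commutes with the Riccati recursion, so the new $M_S$ has an eigenvector $v$ with eigenvalue $q$.

We have $Bv\ne0$, since otherwise $Fv=qv$. Multiplying $v$ by a complex number, we arrange that $Bv=\mathbf 1=(1,1)^T$.

(iii) *The likelihood.* Choose a smooth $1$-periodic function $\varphi$ with values in $[1,\kappa]$, equal to $\kappa$ near the integers, such that
$$\int_1^q\varphi(\log_qu)\,du=S(q-1).$$
Let $\psi$ be even, with $\psi''(u)=\kappa$ for $|u|\le q^{j_0}$ and $\psi''(u)=\varphi(\log_q|u|)$ otherwise. For a large integer $j_0$ we have $|\psi'''|\le1$. There are constants $c_0$ and $\omega\in(0,1)$ such that, for all $j\ge j_0$,
$$\psi'(u)=Sq^j+c_0+\kappa(u-q^j)\quad\text{on the band }|u-q^j|\le\omega q^j. \tag{9}$$

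(iv) *An escaping orbit.* Write $\Pi_t=wV_t^-$ and $u_t=y_t-B\hat x_t=Be_t+\eta_t$. The LGF is
$$e_t=Fe_{t-1}+\epsilon_t-\Pi_tB^T\psi'(u_t),$$
$$\Pi_{t+1}=F\{\Pi_t^{-1}+B^T\operatorname{diag}(\psi''(u_t))B\}^{-1}F^T+W.$$
The first equation has a unique solution, by convexity. The matrices $\Pi_t$ are bounded, because $F$ is stable.

Suppose $e_{t-1}=q^{j-1}(v+a)$, where $a$ now denotes a vector, and try $e_t=q^j(v+a')$. If (9) applies to both coordinates of $u_t$, the first equation becomes
$$(I+\kappa\Pi_tB^TB)a'=q^{-1}Fa+S(\Pi-\Pi_t)B^TBv+q^{-j}\{\epsilon_t-\Pi_tB^T(c_0\mathbf 1+\kappa\eta_t)\}. \tag{10}$$
Choose a norm with $\|M_\kappa\|_*\le1$. Choose $\beta>0$ so that $\|a'\|_*\le\beta$ implies $|Ba'|\le\omega/2$.

Because $q>1$, there are $\beta'>0$ and $j_1\ge j_0$ with the following property. If
$$j\ge j_1,\qquad\|a\|_*\le\beta,\qquad\|\Pi_t-\Pi\|\le\beta',\qquad|\epsilon_t|+|\eta_t|\le\beta'q^j,$$
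then the solution of (10) has $\|a'\|_*\le\beta$, and both coordinates of $u_t$ lie in the $j$th band. By uniqueness this solution is the LGF update, and the curvature used in it is $\kappa$.

By (F.4) there is $n_0$ such that $\|\Pi_t-\Pi\|\le\beta'$ whenever the last $n_0$ updates all used curvature $\kappa$. So if the filter reaches $q^{j_1}(v+a)$ with $\|a\|_*\le\beta$ after $n_0$ such updates, it moves out by one band at every step, for as long as the noise bounds hold. These bounds grow geometrically, so they hold forever with a fixed positive probability. On that event $|Be_t|$ grows like $q^t$.

(v) *Almost sure escape.* Given the past and $\eta_t$, the map from $e_t$ to $\epsilon_t$ is a diffeomorphism with Jacobian determinant at least one. Hence the conditional density of $(e_t,\eta_t)$ is bounded below on compact sets, uniformly for bounded $e_{t-1}$.

Fix $K<\infty$. From any state with $|e_t|\le K$, the following event has probability bounded below. For $n_0$ steps, $(e,\eta)$ stays near the origin, where $\psi''=\kappa$. At the next step $e$ lands near $q^{j_1}v$, with $u$ in the corresponding band. The filter then escapes as in (iv).

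Suppose $|e_t|$ does not tend to infinity. Then for some integer $K$ it is at most $K$ infinitely often, so the conditional probability of escape does not tend to zero. By Lévy's zero–one law this has probability zero.

Finally, $\mathcal S_T+\mathcal N_T=w\sum_tE|Be_t|^2$ grows exponentially, while $\mathcal S_T\le\sum w\sigma^2\le2T$ by (F.3). ∎

*Proof (Theorem 4).* In parts (i) and (ii), $t$ indexes single observations, and $s_t$ and $\sigma_t^2=s_t/(1+ws_t)$ are the corresponding reference variances. We still have $s_t\le1/\gamma\le1$. Also
$$w\sigma_t^2\le1,\qquad \sum w\sigma_t^2\le\sum\log(1+ws_t)=2\mathcal I_T .$$

Put $\eta_t=y_t-A'(z_t)$ and $\varrho_t=A'(z_t)-\mu(z_t)$. Write $x_t-\check x_t=\lambda_t+\delta_t$, where $\lambda$ is as in Lemma 7 with $V=P$, $J=w$, $D=\kappa w$ and $n_t=-c_t\eta_t$. Put $l=b\cdot\lambda_t$ and $l^-=b\cdot(F\lambda_{t-1}+G\xi_t)$.

Let $S$ be $c_t$ times the secant slope of $\mu$ between $\check z$ and $z$. Since $c_t\in[1,\kappa]$, we have $S\ge w$. By (3), $\delta$ satisfies the recursion of Lemma 8 with this $S$ and with
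$$f=-c_t\varrho-(S-\kappa w)l .$$

(i) *The linear part.* The coefficients in Lemma 7 are nonrandom, which is the purpose of the normalization $c_t$. Given the whole state path, the $n_j$ are martingale differences, because $c_j$ depends only on earlier data. The conditional second and fourth moments of $\eta_j$ are $A''$ and $A''''+3(A'')^2$.

Fix $a$, and put $v=|a|^2_{P_t}$ and $k_j=b_j\cdot\alpha_j$. Lemma 7 gives $\sum|h_j|^2\le v$, $\sum w_jk_j^2\le v$ and $k_j^2\le v$. By (F.2), Minkowski's inequality and (C.3),
$$E(a\cdot\lambda_t)^4\le Cv^2+C\kappa^4\Big\{\kappa^2v^2+\sum_jk_j^4(\kappa w_j+3\kappa^2w_j^2)\Big\}\le C\kappa^6v^2 .$$
Hence $El^4\le C\kappa^6\sigma^4$ and $E(l^-)^4\le C\kappa^6s^2$. It follows that
$$E\sum\{wl^4+wl^2(l^-)^2+w^2sl^4\}\le C\kappa^6\sum w\sigma^2s\le C\kappa^6\,\mathcal I_T/\gamma. \tag{11}$$

(ii) *The remainder.* We have $z-\check z=l+u$ and $z-\check z^-=l^-+u-b\cdot\Delta$, with $|b\cdot\Delta|\le\sqrt s\,|\Delta|_-$. Since $\kappa w=c_t\mu'(\check z^-)$, condition (C.3) gives
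$$|S-\kappa w|\le\kappa^2w\min\big(1,\ |l|+|l^-|+2|u|+\sqrt s\,|\Delta|_-\big).$$
Let $\mathcal E=\sum(wu^2+|\Delta|_-^2)$. By (8), $\mathcal E\le4\sum f^2/w$. Using $\min(1,a^2)\le|a|$ for the last two terms above, we get
$$\mathcal E\le8\kappa^2\sum\varrho^2/w+32\kappa^4\sum wl^2\big\{l^2+(l^-)^2+2|u|+\sqrt s\,|\Delta|_-\big\}.$$
By Young's inequality, the terms containing $u$ and $\Delta$ total at most $\mathcal E/2+C\kappa^8\sum(wl^4+w^2sl^4)$. We absorb $\mathcal E/2$ on each sample path and then apply (11):
$$E\mathcal E\le C\kappa^{14}(\mathcal I_T/\gamma+\mathcal M_T). \tag{12}$$

(iii) *The piloted filter.* Its residual satisfies
$$|r|\le|\varrho|+\kappa w\min\{|l+u|,(l+u)^2\}\le|\varrho|+\kappa w(4l^2+2|u|).$$
Return to the original time steps. Since $J\succeq w$, Theorem 1 gives $\mathcal N_T\le4E\sum r^2/w$. Now apply (11) and (12). ∎

*Proof (Theorem 5).* After rescaling, $1\le\phi''\le\kappa$ and $|\phi'''|\le\kappa$. Observations with $\tau_t=0$ carry no information and may be skipped. The letter $K$ denotes constants in $[1,(2\kappa d)^C]$ that do not depend on $\rho$ or $M$.

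By (F.3), the posterior covariance of $\xi_{1:T}$ is at most that of the reference Gaussian posterior. So is its entropy, and therefore $I(x_{1:T};y_{1:T})\ge\mathcal I_T$. Let $\mathcal R=\sum_t\mathrm{KL}_t$ denote the sum in the theorem. It suffices to show $\mathcal R\le\epsilon\mathcal I_T$.

(i) *Inflation at most doubles the information.* Put $\mathcal I_t^\circ=\frac12\sum_{j\le t}\log(1+\tau_j)$. Multiplying $N(0,Q_t^-)$ by $e^{-z_t^2/2}$ gives $(1+\tau_t)^{-1/2}N(0,Q_t)$, and similarly for $P_t^-$. Also $N(0,Q)\le(1+\theta)^{d/2}N(0,(1+\theta)Q)$ as measures. By induction,
$$e^{-\mathcal I_t}N(0,P_t)\le e^{-\mathcal I_t^\circ}\prod_{j<t}(1+\theta_j)^{d/2}\,N(0,Q_t).$$
Comparing total masses gives $\mathcal I_T^\circ\le\mathcal I_T+\frac d2\sum\theta_t\le\mathcal I_T+\mathcal I_T^\circ/2$. Thus
$$\sum_t\min(\tau_t,1)\le4\mathcal I_T^\circ\le8\mathcal I_T. \tag{13}$$

(ii) *The pilot.* Write $x_t-\check x_t=\lambda_t+\delta_t$, where $\lambda$ is as in Lemma 7 with $V=Q$, $D=J=1$ and $n_t=\phi_t'(z_t)$. We have $a\phi'(z)-\phi(z)\le-\phi(z-a)+\kappa a^2/2$. Exponentiating and integrating over $y$ gives
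$$E[e^{a\phi_t'(z_t)}\mid z_t]\le e^{\kappa a^2/2}.$$
The coefficients in Lemma 7 are nonrandom, so $l_t=b\cdot\lambda_t$ is sub-Gaussian with variance parameter $\kappa\,b^TQ_tb=2\kappa d\theta_t$.

The remainder $\delta$ satisfies the recursion of Lemma 8, with the secant slope $S\in[1,\kappa]$ of $\phi'$ and with $f=(1-S)l$. Let $\mathcal V_t=|\delta_t|^2_{Q_t^{-1}}$. By (7) and (4),
$$\mathcal V_t\le\frac{\mathcal V_{t-1}}{1+\theta_{t-1}}+\kappa^2l_t^2 .$$
By (F.1), $\|\kappa^2l_t^2\|_{L^2}\le8\kappa^3d\,\theta_t$. Induction then gives $\|\mathcal V_t\|_{L^2}\le8\kappa^3d(1+\theta_t)$. Since $(b\cdot\delta_t)^2\le\tau_t\mathcal V_t$, the pilot error $\check e_t=|z_t-\check z_t|$ satisfies
$$E\check e_t^4\le K\tau_t^2. \tag{14}$$

(iii) *Accounting.* Follow the expected relative entropy of the true posterior of the retained variables with respect to $q$. It starts at zero and is never negative. Prediction and marginalization do not increase it. An exact update lowers it by $\mathrm{KL}_t$, by the chain rule. Replacing $\tilde q$ by $q$ changes it by the *cost* $E\log(\tilde q/q)$, evaluated at the true variables. Hence $\mathcal R$ is at most the sum of the costs.

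Every likelihood factor used since the last reset has curvature in $[1,\kappa]$. By (F.3), the $x_t$-marginal of $q$ has curvature between $P_t^{-1}$ and $\kappa P_t^{-1}$. Its density is therefore at most $\kappa^{d/2}$ times that of the Gaussian with the same mode and covariance $P_t$. By (13) there are at most $8\mathcal I_T/(\rho^3M)$ resets. Their total cost is at most
$$\frac{4d\log\kappa}{\rho^3M}\,\mathcal I_T. \tag{15}$$

(iv) *The cost of step 3.* Here $\tau=\tau_t\le\rho^3$. Let $\Psi$ be the substituted quadratic minus $\phi_t$. Then $\tilde q/q=e^\Psi/E_qe^\Psi$, so
$$\log(\tilde q/q)\le\Psi(z_t)-E_q\Psi .$$
The $z_t$-marginal of $q$ has mode $\bar z_t$. Its curvature is at least $1/\tau$, because $P_t^-\preceq Q_t^-$. Integration by parts then gives $E_q(z-\bar z_t)^2\le\tau$ and $E_q(z-\bar z_t)^4\le3\tau^2$. Put $\bar e=|z_t-\bar z_t|$.

Suppose first that $|\bar z_t-\check z_t|\le\rho$. Then $|\Psi(z)|\le\kappa|z-\bar z_t|^3/6$, so $\log(\tilde q/q)\le\kappa(\bar e^3+\tau^{3/2})$. Treating $\check e\le\rho$ and $\check e>\rho$ separately gives
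$$\bar e^3\le2\rho\min(\bar e^2,1)+8\check e^3 .$$

Suppose instead that $|\bar z_t-\check z_t|>\rho$. Then $-\kappa(z-\bar z_t)^2/2\le\Psi(z)\le0$, so $\log(\tilde q/q)\le\kappa\tau$. One of $\bar e$ and $\check e$ exceeds $\rho/2$, and hence
$$\tau\le\rho^3\le4\rho\{\min(\bar e^2,1)+\check e^2\}.$$

Combining the two cases with (14), the cost of step 3 is at most
$$K\rho\,\{E\min(\bar e^2,1)+\tau\}. \tag{16}$$
In particular, $\mathcal R$ is finite.

(v) *Bounding $\bar e$ by $\mathrm{KL}_t$.* Let $p_z$ be the law of $y_t$ given $z_t=z$, and let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. By the curvature bounds, $\sqrt{p_zp_{z'}}/p_{(z+z')/2}$ lies between $e^{-\kappa(z-z')^2/8}$ and $e^{-(z-z')^2/8}$. Therefore
$$\tfrac15\min\{(z-z')^2,1\}\le H^2(p_z,p_{z'})\le\kappa(z-z')^2/4 .$$

Let $\bar z^-$ be the mode of the filter's predictive distribution for $z_t$. By convexity of $H^2$ and (F.3),
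$$EH^2\big(p_{z_t},p(\cdot\mid y_{1:t-1})\big)\le\kappa\tau/2,\qquad H^2\big(q(\cdot\mid y_{1:t-1}),p_{\bar z^-}\big)\le\kappa\tau/4 .$$
Since $H^2\le\mathrm{KL}$, the triangle inequality gives
$$E\min\{(z_t-\bar z^-)^2,1\}\le15(\mathrm{KL}_t+\kappa\tau).$$
Moreover $|\bar z_t-\bar z^-|\le\tau|\phi'(\bar z^-)|\le\tau\{|\phi'(z_t)|+\kappa|z_t-\bar z^-|\}$, and $E\phi'(z_t)^2\le\kappa$. Hence
$$E\min(\bar e^2,1)\le K(\mathrm{KL}_t+\tau).$$

(vi) *Conclusion.* Combining the last bound with (13), (15) and (16),
$$\mathcal R\le K\rho\,(\mathcal R+\mathcal I_T)+\frac{4d\log\kappa}{\rho^3M}\,\mathcal I_T .$$
Take $\rho=\epsilon/(4K)$ and $M=\lceil16\kappa d/(\epsilon\rho^3)\rceil$. Then $\frac34\mathcal R\le\frac12\epsilon\,\mathcal I_T$. ∎

*Proof (Corollary 6).* Take $w=\nu e^{-R}$ and $\kappa=e^{2R}$. The hypothesis on $\gamma$ gives $2v\le R\le\log\gamma$. The derivative $\mu'$ lies in $[w,\kappa w]$ and is $\kappa w$-Lipschitz. Also $E(A'')^2\le\nu^2e^{2v}\le\kappa^2w^2$ and $EA''''\le\nu e^{v/2}\le\kappa w$. So (C.3) holds.

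Replacing the weights $\nu$ by $w$ does not increase $\mathcal I_T$, and it multiplies the reference variances by at most $e^R$. Theorem 4 therefore applies with $e^{-R}\gamma\ge1$ in place of $\gamma$.

The misfit satisfies $|A'(z)-\mu(z)|\le\nu e^{|z|}1\{|z|>R\}$. Chernoff's bound gives
$$Ee^{2|z|}1\{|z|>R\}\le2e^{2R-R^2/(2v)}=2e^{2R}\gamma^{-p},$$
so that $\mathcal M_T\le2e^{3R}\gamma^{-p}\,T\sum_i\nu_i$. We have $\kappa^{16}=e^{32R}$, and returning to the weights $\nu$ costs one more factor $e^R$. This proves the bound on $\mathcal N_T$. The bound on $\mathcal S_T$ is the first inequality in (5), since $E\phi''\le e^{v/2}\nu$. ∎
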